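# An Armijo Line Search Giving Q-Superlinear Steepest Descent at Nondegenerate Minimizers with Hölder Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Shen proved that descent methods with their modified Armijo rule converge globally and, at a nondegenerate minimizer, linearly. We keep their rule and the steepest-descent direction, and change only the curvature estimate that fixes the first trial step. Global convergence is preserved. Suppose that the iterates tend to a minimizer in $R^n$ with positive-definite Hessian, that $n+1$ gradients are stored, and that a strict upper bound on this Hessian is available. For $C^2$ functions, the convergence is then R-superlinear. If the Hessian is Lipschitz, it is Q-superlinear, with any prescribed Q-order below $\phi^{1/n}$, where $\phi$ is the golden ratio. If Hessians may be used to choose the stepsize, every Q-order below $2^{1/n}$ is attained. We also prove that no deterministic backtracking gradient method can guarantee an order above $2^{1/n}$ and that, for $n\ge2$, none is Q-superlinear on all strongly convex $C^2$ functions.

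**Key Words.** Unconstrained optimization, inexact line search, steepest descent, Q-superlinear convergence, optimal order.

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ has a continuous gradient $g$, and the steepest-descent iteration

$$x_{k+1}=x_k-\alpha_kg_k,\quad k=1,2,\dots. \tag{2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $\gamma_k=\|g_k\|$, $\delta_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$.

Along $-g_k$, the modified Armijo rule of Shi and Shen (Ref. 1) works as follows. Fix $\sigma\in(0,1/2)$, $\beta\in(0,1)$, and $\mu\in[0,2)$. Given an estimate $L_k>0$, put $s_k=1/L_k$, and take for $\alpha_k$ the first of the numbers $\alpha=s_k,\beta s_k,\beta^2s_k,\dots$ for which

$$f(x_k-\alpha g_k)-f_k\le-\sigma\alpha(1-\mu\alpha L_k/2)\gamma_k^2. \tag{3}$$

The case $\mu=0$ is Armijo's rule (Ref. 2). When the $L_k$ are bounded above, Theorem 3.1 of Ref. 1 gives

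$$\sum_k\gamma_k^2<\infty, \tag{4}$$

and Theorem 4.1 of Ref. 1 gives R-linear convergence to a minimizer $x^*$ with positive-definite Hessian. That paper closes by asking for other ways to estimate $L_k$. Our subject is how much a choice of $L_k$ can achieve.

Convergence is *R-superlinear* if $\|x_k-x^*\|^{1/k}\to0$. It is *Q-superlinear* if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$. It has *Q-order* at least $\tau>1$ if

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^\tau\quad\text{for all large }k. \tag{5}$$

In turn, (5) implies *R-order* at least $\tau$, meaning $\|x_k-x^*\|\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$. The closest known results for (2) are the following.

(a) **Exact Minimization.** On quadratics, the iterates in general zigzag and converge only linearly (Ref. 3).

(b) **Barzilai–Borwein Steps.** These are generically R-superlinear on quadratics in two variables (Ref. 4). For every $n\ge4$, superlinear convergence fails on an open set of quadratic problems (Ref. 5). The sharp worst-case factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number (Ref. 6).

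(c) **Steps with Quadratic Termination.** Explicit formulas are given for two variables in Ref. 7 and for three in Ref. 8.

(d) **Ritz Steps.** Fletcher (Ref. 9) estimates Hessian eigenvalues from stored gradients and uses their reciprocals as stepsizes. R-linear convergence on quadratics is proved in Ref. 10. A symmetric least-squares variant appears in Ref. 11.

(e) **Cyclic Steps.** Superlinear behavior in higher dimensions was studied through simplified models in Refs. 12–13. Gu proved doubly exponential convergence for cyclic steepest descent on quadratics (Ref. 14) and superlinear convergence for cyclic Ritz steps (Ref. 15). Cyclic steepest descent also has trajectories that are not R-superlinear (Ref. 16).

As far as we know, no stepsize rule for (2) has been proved Q-superlinear on a general class of nonquadratic functions with $n\ge2$. Estimates over a whole cycle, such as the $n$-step quadratic convergence of restarted conjugate gradients (Ref. 17), do not give this property.

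We construct a bounded estimate $L_k$, so that every step decreases $f$ and (4) holds. Assume that the iterates converge to a minimizer with positive-definite Hessian. Assume also that the memory is at least the number of distinct eigenvalues of this Hessian, and that a safeguard parameter exceeds the largest one. For memory $n$, the results are as follows.

1. If $f$ is $C^2$ near $x^*$, as in Ref. 1, the convergence is R-superlinear (Theorem 4.1).
2. If the Hessian is Hölder continuous with exponent $\nu$, then (5) holds for any prescribed $\tau>1$ with $\tau^n<(1+\sqrt{1+4\nu})/2$. Eventually, each iteration uses one function value and one gradient (Theorem 4.2).
3. If $L_k$ may depend on the Hessian, the range becomes $\tau^n<1+\nu$. No deterministic backtracking gradient method can guarantee an R-order above $(1+\nu)^{1/n}$. For $n\ge2$, no such method is Q-superlinear under $C^2$ smoothness alone (Theorem 5.1).

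A gradient step can nearly remove only one spectral component of the gradient. For (5) to hold, a single component must therefore dominate at every iteration. We arrange this by stopping slightly short of the reciprocal eigenvalue, so that the dominant component is reduced to a prescribed nonzero size. The components then form a queue of widely separated sizes, and each step sends the first one to the back. Relaxed steps have been used before to break zigzagging (Ref. 18), but we have not seen them used for this purpose.

Section 2 states the algorithm, and Section 3 treats its global convergence. Section 4 proves the superlinear rates, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Inexact Line-Search Rule

The standing assumptions are those of Ref. 1.

(H1) $f$ is bounded below on $\Omega=\{x: f(x)\le f(x_1)\}$.

(H2) $g$ is Lipschitz, with constant $L$, on an open convex set containing $\Omega$.

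Besides $\sigma,\beta,\mu$, choose an integer memory $M\ge1$, a safeguard $\Lambda>0$, and numbers $p\ge1$, $\tau>1$, and $\chi$ such that

$$(M+1)^{1/p}<2(1-\sigma),\qquad X:=\tau^M<\chi. \tag{6}$$

Put $D=2M(M+1)$. The algorithm uses a symmetric matrix $B_k$ and a lag $\ell$, in one of two versions.

**Version S (secant).** Here $\ell=M$, and $B_k$ is the matrix of least Frobenius norm among the symmetric minimizers of

$$\sum_{j=k-M}^{k-1}\|B\delta_j-y_j\|^2. \tag{7}$$

**Version E (exact Hessian).** Here $f$ is $C^2$, $\ell=0$, $M\ge n$, and $B_k=\nabla^2f(x_k)$.

In both versions, $B_k$ has at most $M+1$ nonzero eigenvalues. To see this for Version S, let $Q$ be the orthogonal projector onto the span of $g_{k-M},\dots,g_k$. Replacing $B$ by $QBQ$ increases neither (7) nor the Frobenius norm, so $B_k=QB_kQ$.

**Algorithm Q.** Ties are broken by any fixed rule.

Step 0. Choose $x_1$. Put $t_1=\gamma_1^\tau$ and $k=1$.

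Step 1. If $g_k=0$, stop. If $k\le\ell$, go to Step 5. For each eigenvalue $\theta\in(0,\Lambda]$ of $B_k$, with orthogonal eigenprojector $\Pi_\theta$, record the pair $(\theta,r)$, where

$$r=\gamma_{k-\ell}^\chi/\|\Pi_\theta g_{k-\ell}\|\in(0,\infty]. \tag{8}$$

Step 2. Go to Step 5 if there is no such eigenvalue or if the test

$$\gamma_k\ge\gamma_{k-\ell}^\chi \tag{9}$$

fails. Otherwise, let $\hat\theta_k$ maximize $\theta^p\|\Pi_\theta g_k\|^2$ over these eigenvalues.

Step 3. Among the pairs recorded at iterations $k-D,\dots,k$ with $|\theta-\hat\theta_k|\le1/k$, let $(\theta_k,r_k)$ have the least $r$. Put $\eta_k=t_k/\gamma_k$. Go to Step 5 unless

$$r_k\le\eta_k\le1/2. \tag{10}$$

Step 4 (spectral step). Put $L_k=\theta_k/(1-\eta_k)$, and find $x_{k+1}$ from (2)–(3). Put $t_{k+1}=(\min\{t_k,\gamma_{k+1}\})^\tau$, and go to Step 6.

Step 5 (safe step). Put $L_k=2\Lambda$, and find $x_{k+1}$ from (2)–(3). Put $t_{k+1}=\gamma_{k+1}^\tau$.

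Step 6. Increase $k$ by one, and return to Step 1.

At every iteration,

$$0<L_k\le2\Lambda,\qquad t_k\le\gamma_k^\tau. \tag{11}$$

**Remark 2.1.** The number $t_k$ is the size to which the selected gradient component is to be reduced, and $r$ serves as an error bound for $\theta$. Extracting eigenvalue estimates from stored gradients is Fletcher's idea (Ref. 9). Problem (7) is close to the symmetric secant problem of Ref. 11, and the oldest stored gradient also plays a special role in Ref. 13.

## 3. Global Convergence Analysis

By (11), the global convergence theorem of Ref. 1 applies. We include the standard argument because its estimates are needed later.

**Theorem 3.1.** Let (H1) and (H2) hold, and let Algorithm Q generate an infinite sequence. Put $\underline\alpha=\min\{1/(2\Lambda),\,2\beta(1-\sigma)/L\}$. Then

$$\alpha_k\ge\underline\alpha,\qquad f_k-f_{k+1}\ge\sigma(1-\mu/2)\underline\alpha\gamma_k^2, \tag{12}$$

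and (4) holds.

**Proof.** Suppose that $x_k\in\Omega$. Let $\bar a>0$ be the supremum of those $a$ for which $f\le f_k$ on the segment from $x_k$ to $x_k-ag_k$. For finite $a\le\bar a$, (H2) gives

$$f(x_k-ag_k)\le f_k-a(1-La/2)\gamma_k^2.$$

If $\bar a$ is finite, then $f(x_k-\bar ag_k)=f_k$, so $\bar a\ge2/L$. Hence every trial step $\alpha\le2(1-\sigma)/L$ satisfies (3), which proves the first inequality. The second follows from (3) and $\alpha_kL_k\le1$. In particular, $x_{k+1}\in\Omega$. Summing and using (H1) gives (4). □

## 4. Superlinear Convergence Rate

Throughout this section, (H1) and (H2) hold. As in Ref. 1, we assume that the generated sequence is infinite and converges to a point $x^*$. By (4), $g(x^*)=0$. We also assume the following.

(H3) $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite.

Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $A$, with orthogonal eigenprojectors $P_1,\dots,P_m$. The parameters are assumed to satisfy

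(P) $M\ge m$ and $\Lambda>\lambda_m$.

The choices $M=n$ and $\Lambda>L$ always suffice.

All estimates below concern sufficiently large indices. The letter $C$ denotes positive constants independent of the iteration, and $a\asymp b$ means $b/C\le a\le Cb$. Put

$$\omega_k=\sup\Big\{\|\nabla^2f(x)-A\|:\ \|x-x^*\|\le\sup_{l\ge k}\|x_l-x^*\|\Big\},$$

$$e_k=y_k-A\delta_k,\qquad \epsilon_k=\omega_{k-\ell}\gamma_{k-\ell}.$$

Then $\omega_k\to0$.

### 4.1. Spectral Estimates

**Lemma 4.1.** We have $\gamma_k\asymp\|x_k-x^*\|$ and $\alpha_k\asymp1$, and $\gamma_k\to0$ at least R-linearly. For $l\ge k$,

$$\gamma_l\le C\gamma_k,\qquad g_{l+1}=(I-\alpha_lA)g_l+e_l,\qquad\|e_l\|\le C\omega_k\gamma_k. \tag{13}$$

If step $k$ is safe, then $1/2\le1-\alpha_k\lambda_i\le1$ for all $i$, and $\gamma_{k+1}\asymp\gamma_k$.

**Proof.** By (H3), $\gamma_k^2\asymp\|x_k-x^*\|^2\asymp f_k-f(x^*)$. Together with (12), this gives linear convergence and $\gamma_l\le C\gamma_k$. Hence $\alpha_k\gamma_k=\|\delta_k\|\le C\gamma_k$, and (12) bounds $\alpha_k$ from below. Next, $\|e_l\|\le\omega_k\|\delta_l\|\le C\omega_k\gamma_k$. Finally, a safe step has $\alpha_k\le1/(2\Lambda)$, so the last assertions follow from (P) and (13). □

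Iterating (13) gives, for $0\le h\le M$,

$$g_{b+h}=q_h(A)g_b+O(\omega_b\gamma_b),\qquad q_h(\lambda)=\prod_{l=b}^{b+h-1}(1-\alpha_l\lambda). \tag{14}$$

The next lemma needs neither a bound on $\|B_k\|$ nor linear independence of the stored gradients.

**Lemma 4.2.** Let $\psi:R\to R$ be a fixed bounded function that is Lipschitz near each $\lambda_i$. For all $i$ and for $j\in\{k-\ell,k\}$,

$$\|(\psi(B_k)-\psi(\lambda_i)I)P_ig_j\|\le C\epsilon_k. \tag{15}$$

In particular, if $\theta$ is any eigenvalue of $B_k$, with eigenprojector $\Pi$, then

$$\min\{1,|\theta-\lambda_i|\}\,\|\Pi P_ig_j\|\le C\epsilon_k. \tag{16}$$

**Proof.** Put $b=k-\ell$. We first find a vector $z$ such that

$$z=P_ig_b+O(\epsilon_k),\qquad(B_k-A)z=O(\epsilon_k). \tag{17}$$

In Version E, take $z=P_ig_k$.

In Version S, the matrix $A$ is a competitor in (7). Thus $B_k\delta_l-y_l=O(\epsilon_k)$ for $b\le l<k$. Since $\alpha_l\asymp1$, it follows that $(B_k-A)g_l=O(\epsilon_k)$ for these $l$.

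By Lagrange interpolation, $P_i=\pi_i(A)$ for a fixed polynomial $\pi_i$ of degree less than $M$. The polynomials $q_0,\dots,q_{M-1}$ in (14) have degrees $0,\dots,M-1$. Their coefficients are bounded, and their leading coefficients are bounded away from zero. Hence $\pi_i=\sum_{h<M}c_hq_h$ with $|c_h|\le C$. By (14), the vector $z=\sum_{h<M}c_hg_{b+h}$ satisfies (17).

From (17), $(B_k-\lambda_iI)z=O(\epsilon_k)$. The assumptions on $\psi$ give $|\psi(\lambda)-\psi(\lambda_i)|\le C|\lambda-\lambda_i|$ for all real $\lambda$. The spectral theorem therefore yields

$$(\psi(B_k)-\psi(\lambda_i)I)z=O(\epsilon_k).$$

As $\psi$ is bounded, (15) follows for $j=b$. It then follows for $j=k$, because (14) gives

$$P_ig_k=q_\ell(\lambda_i)P_ig_b+O(\epsilon_k). \tag{18}$$

For (16), take $\psi(\lambda)=\min\{1,|\lambda-\lambda_i|\}$ and apply $\Pi$. □

Whenever $\hat\theta_k$ is defined, let $\lambda_{i_k}$ be an eigenvalue of $A$ nearest to it. We call $i_k$ the *label* of step $k$.

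**Lemma 4.3.** Let $k\to\infty$ through a set of indices on which (9) holds and $\epsilon_k=o(\gamma_k)$. Then $\hat\theta_k$ is eventually defined and, with $i=i_k$,

$$|\hat\theta_k-\lambda_i|\le C\epsilon_k/\gamma_k,\qquad\|P_ig_k\|\asymp\gamma_k,\qquad r_k\le C\gamma_{k-\ell}^\chi/\gamma_k. \tag{19}$$

If step $k$ is spectral, then $\alpha_k=s_k$ and

$$1-\alpha_k\lambda_i=\eta_k+O(|\theta_k-\lambda_i|)=o(1),\qquad|1-\alpha_k\lambda_h|\asymp1\quad(h\ne i). \tag{20}$$

**Proof.** Let $R_k=g_k^TAg_k/\gamma_k^2\ge\lambda_1$. Apply (15) with $\psi(\lambda)=\lambda^{p/2}$ on $(0,\Lambda]$ and $\psi=0$ elsewhere. By Jensen's inequality,

$$\sum_{\theta\in(0,\Lambda]}\theta^p\|\Pi_\theta g_k\|^2=g_k^TA^pg_k+o(\gamma_k^2)\ge(1-o(1))R_k^p\gamma_k^2.$$

The sum is therefore nonempty, and it has at most $M+1$ terms. Let $\Pi$ be the eigenprojector of $\hat\theta_k$. Since $\|\Pi g_k\|\le\gamma_k$ and $\hat\theta_k\le\Lambda$, we obtain

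$$\hat\theta_k\ge(1-o(1))(M+1)^{-1/p}R_k,\qquad\|\Pi g_k\|\ge\gamma_k/C. \tag{21}$$

Thus $\|\Pi P_ig_k\|\ge\gamma_k/C$ for some $i$. By (16), $|\hat\theta_k-\lambda_i|\le C\epsilon_k/\gamma_k$. Hence $i=i_k$, and the first two parts of (19) hold.

By (18), $\|\Pi P_ig_{k-\ell}\|\ge\gamma_k/C$. By (16), $\Pi P_hg_{k-\ell}=O(\epsilon_k)$ for $h\ne i$. So $\|\Pi g_{k-\ell}\|\ge\gamma_k/C$. The pair recorded for $\hat\theta_k$ competes in Step 3, which proves the third part of (19).

Now let step $k$ be spectral. We have $\theta_k-\lambda_i\to0$ by Step 3, and $\eta_k\le\gamma_k^{\tau-1}\to0$ by (11). Hence $s_k=(1-\eta_k)/\theta_k\asymp1$, and (21) gives $s_kR_k\le(M+1)^{1/p}+o(1)$. By Taylor's formula and (6),

$$f(x_k-s_kg_k)-f_k=-s_k\gamma_k^2\,[1-s_kR_k/2+o(1)]\le-\sigma s_k\gamma_k^2.$$

The first trial is thus accepted. Substituting $\alpha_k=(1-\eta_k)/\theta_k$ gives (20). □

**Lemma 4.4.** Let $j<l\le j+D$, and let $\|e_h\|\le\zeta$ for $j\le h<l$. Suppose that at least $M$ steps $h\in[j,l)$ have labels satisfying

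$$\|P_{i_h}g_h\|\asymp\gamma_h,\qquad\|P_{i_h}g_{h+1}\|\le\zeta.$$

Then $\gamma_l\le C\zeta$.

**Proof.** For each such $h$, (13) gives $\|P_{i_h}g_{h'}\|\le C\zeta$ whenever $h<h'\le l$. If two such steps $h<h'$ have the same label, then $\gamma_l\le C\gamma_{h'}\le C\zeta$. Otherwise, all $m$ labels occur, since $M\ge m$. In that case every component of $g_l$ is $O(\zeta)$. □

### 4.2. R-Superlinear Convergence

**Theorem 4.1.** Let (H1)–(H3) and (P) hold, and let Algorithm Q generate an infinite sequence converging to $x^*$. Put $N=\ell+M+1$. Then

$$\|x_{k+N}-x^*\|/\|x_k-x^*\|\to0.$$

In particular, the convergence is R-superlinear.

**Proof.** Suppose that $\gamma_{k+N}\ge c\gamma_k$ for some $c>0$ along a subsequence. By (13), $\gamma_j\asymp\gamma_k$ for $k\le j\le k+N$.

Consider the $M+1$ steps $j\in[k+\ell,k+N)$. For these steps, (9) holds and $\epsilon_j=o(\gamma_j)$, so Lemma 4.3 applies. It gives $r_j\le C\gamma_k^{\chi-1}$. Also, $\eta_j\to0$ by (11).

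If one of these steps is safe, the updates of $t$ give $t_j\ge\gamma_k^X/C$ at each of the at most $M$ later ones. There $\eta_j\ge\gamma_k^{X-1}/C\ge r_j$, because $X<\chi$, and so (10) holds. Hence at least $M$ of the steps are spectral.

By (13), (19), and (20), Lemma 4.4 applies with $\zeta=o(\gamma_k)$. Thus $\gamma_{k+N}=o(\gamma_k)$, a contradiction. □

### 4.3. Q-Superlinear Convergence

We now add a Hölder condition.

(H4) For some $\nu\in(0,1]$, $\|\nabla^2f(x)-A\|\le C\|x-x^*\|^\nu$ near $x^*$.

Suppose that $\chi<1+\nu$. Since $\omega_k\le C\gamma_k^\nu$ and $\gamma_k\to0$ at least linearly,

$$\epsilon_k\le C\gamma_{k-\ell}^{1+\nu}=o(\gamma_{k-\ell}^\chi/k). \tag{22}$$

Lemma 4.3 therefore applies to all large $k$ that pass test (9). For these $k$, we have $|\hat\theta_k-\lambda_{i_k}|=o(1/k)$.

**Lemma 4.5.** Let (H4) hold with $\chi<1+\nu$, and let step $j$ pass test (9).

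(a) Let $j<l\le j+D$, and suppose that no spectral step in $(j,l)$ has label $i_j$. Then $\|P_{i_j}g_l\|\asymp t_j$ if step $j$ is spectral, and $\|P_{i_j}g_l\|\asymp\gamma_j$ if it is safe.

(b) If steps $j,\dots,j+M-1$ are spectral, then $\gamma_{j+M}\le Ct_j$.

(c) Let $j\le k\le j+D$, and suppose that step $k$ passes (9) with $i_k=i_j$. Then

$$r_k\le C\gamma_b^\chi/\gamma_j,\qquad b=\min\{j,k-\ell\}. \tag{23}$$

**Proof.** Write $i=i_j$.

(a) Let step $j$ be spectral, and let $(\theta_j,r_j)$ have been recorded at iteration $h\in[j-D,j]$ with eigenprojector $\Pi$. Since $\theta_j-\lambda_i\to0$, the eigenvalue of $A$ nearest to $\theta_j$ is $\lambda_i$. Summing (16) over the components, and using (8) and (22), we get

$$|\theta_j-\lambda_i|\le C\epsilon_h/\|\Pi g_{h-\ell}\|=Cr_j\epsilon_h/\gamma_{h-\ell}^\chi=o(r_j).$$

By (10) and (20), $1-\alpha_j\lambda_i=(1+o(1))\eta_j$.

Moreover, $t_j\ge r_j\gamma_j\ge\gamma_{h-\ell}^{\chi-1}\gamma_j\ge\gamma_j^\chi/C$. Hence

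$$\sup_{l'\ge j}\|e_{l'}\|\le C\gamma_j^{1+\nu}=o(t_j). \tag{24}$$

It follows that $\|P_ig_{j+1}\|\asymp\eta_j\gamma_j=t_j$.

By Lemma 4.1 and (20), each step in $(j,l)$ multiplies this component by a factor of modulus $\asymp1$ and adds an error $o(t_j)$. This proves the spectral case. If step $j$ is safe, the same propagation starts from $\|P_ig_j\|\asymp\gamma_j$, with errors $o(\gamma_j)$.

(b) The numbers $t_j,\dots,t_{j+M-1}$ decrease. By (a) and (24), Lemma 4.4 applies with $\zeta=Ct_j$.

(c) Put $h=b+\ell$, so that $b\le j\le h\le k$. We have $\gamma_j\ge\gamma_b^\chi/C$. This is clear if $b=j$, and otherwise it follows from $\gamma_j\ge\gamma_k/C$ and (9). Thus $\epsilon_h=o(\gamma_j/k)$ by (22).

From (14) and $\|P_ig_j\|\asymp\gamma_j$, we get $\|P_ig_b\|\ge\gamma_j/C$. The matrix $B_h$ has at most $M+2$ distinct eigenvalues. Hence one of them, say $\theta$ with eigenprojector $\Pi$, satisfies $\|\Pi P_ig_b\|\ge\gamma_j/C$.

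By (16), $|\theta-\lambda_i|=o(1/k)$, and the other components of $g_b$ contribute $O(\epsilon_h)$ to $\Pi g_b$. Therefore $\theta\in(0,\Lambda]$, and its recorded pair has $r\le C\gamma_b^\chi/\gamma_j$. Since $|\theta-\hat\theta_k|=o(1/k)$, this pair competes in Step 3 of iteration $k$. □

**Theorem 4.2.** Let (H1)–(H4) and (P) hold, and let Algorithm Q generate an infinite sequence converging to $x^*$. With $X=\tau^M$, suppose that

$$X^2-X+1<\chi<1+\nu\quad\text{in Version S},$$

$$X<\chi<1+\nu\quad\text{in Version E}.$$

Then, for all large $k$, step $k$ is spectral, its first trial is accepted, and

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^\tau.$$

**Proof.** Put $v_k=-\log\gamma_k$ and $T_k=-\log t_k$. Write $a\preceq b$ for $a\le b+C$, and $a\simeq b$ for $|a-b|\le C$. We know that $v_k\to\infty$, that $T_k\ge\tau v_k$, and that $v_k\preceq v_l$ for $l\ge k$.

*Part 1: growth bounds.* We show that

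$$T_{k+1}\preceq\tau T_k,\qquad T_k\preceq Xv_k,\qquad v_{k+1}\preceq\tau v_k. \tag{25}$$

After a spectral step, $v_{k+1}\preceq T_k$ by Lemma 4.5(a). After a safe step, $v_{k+1}\simeq v_k\le T_k$. The updates of $t$ now give the first inequality.

Let $a$ be the least index in $[k-M+1,k]$ such that all steps in $[a,k)$ are spectral. If step $a-1$ is safe, then $T_a=\tau v_a\preceq\tau v_k$. Otherwise, $a=k-M+1$ and steps $k-M,\dots,k-1$ are spectral. Lemma 4.5(b) then gives $T_a\preceq\tau T_{k-M}\preceq\tau v_k$.

Let $j$ be the least index in $[a,k)$ whose label belongs to no spectral step in $(j,k]$. If there is none, put $j=k$. We claim that

$$T_j\preceq\tau v_k.$$

This has just been shown if $j=a$. If $j>a$, the label $i_{j-1}$ belongs to a first spectral step $l\in[j,k]$. By (19) and Lemma 4.5(a), $T_{j-1}\simeq v_l\preceq v_k$, and the claim follows.

Since $k-j\le M-1$, we get $T_k\preceq\tau^{k-j}T_j\preceq Xv_k$. If step $k$ is spectral, Lemma 4.5(a) gives $v_{k+1}\preceq T_j\preceq\tau v_k$. If it is safe, then $v_{k+1}\simeq v_k$. This proves (25).

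*Part 2: a criterion for a spectral step.* By (25), $v_k\preceq Xv_{k-\ell}$. Hence (9) holds, and $i_k$ is defined, for all large $k$. Also $\eta_k\to0$. Step $k$ is therefore spectral exactly when $T_k-v_k\le-\log r_k$.

By (23), it suffices to find $j\in[k-D,k]$ with $i_j=i_k$ such that

$$T_k-v_k+v_j\preceq\chi'v_b,\qquad b=\min\{j,k-\ell\}, \tag{26}$$

where $\chi'<\chi$ is fixed.

In Version E, (25) gives (26) with $j=k$ and $\chi'=X$. So all late steps are spectral. Parts 3 and 4 prove the same for Version S.

*Part 3: labels recur.* If step $k-1$ is safe, then

$$T_k=\tau v_k\simeq\tau v_{k-1}\preceq Xv_{k-M}.$$

Thus (26) holds with $j=k$, and step $k$ is spectral. Any $2M$ consecutive late steps therefore include $M$ spectral ones. By (11), (13), and Lemma 4.5(a), Lemma 4.4 applies with $\zeta=C\gamma_k^\tau$ and gives $\tau v_k\preceq v_{k+2M}$. Iterating $M+1$ times, we obtain

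$$\tau Xv_j\preceq v_{j+D}. \tag{27}$$

If no spectral step in $(j,j+D)$ had label $i_j$, Lemma 4.5(a) and (25) would give $v_{j+D}\preceq Xv_j$. For large $j$, this contradicts (27).

Hence a label that occurs at a sufficiently late step recurs forever at spectral steps, with gaps less than $D$. There are finitely many labels. So, for every large $k$, some spectral step $j\in[k-D,k)$ has $i_j=i_k$.

*Part 4: safe steps cease.* Take the latest such $j$. By (19) and Lemma 4.5(a), $v_k\simeq T_j$.

If $j\le k-M$, then $b=j$, and (25) gives

$$T_k-v_k+v_j\preceq(X-1)v_k+v_j\preceq(X^2-X+1)v_b.$$

If $d=k-j<M$, then $b=k-M$. By (25),

$$T_k\preceq\tau^dT_j\simeq\tau^dv_k,\qquad v_k\preceq Xv_b,\qquad v_j\preceq X\tau^{-d}v_b.$$

Since $u+1/u$ increases for $u\ge1$,

$$T_k-v_k+v_j\preceq X(\tau^d-1+\tau^{-d})v_b\le(X^2-X+1)v_b.$$

In both cases, (26) holds with $\chi'=X^2-X+1$. So all late steps are spectral.

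*Part 5: the Q-order.* In both versions, we now have $\alpha_k=s_k$ by Lemma 4.3, and

$$T_{k+1}\ge\tau T_k. \tag{28}$$

The label of a late step $j$ recurs among steps $j+1,\dots,j+M$. Otherwise, parts (b) and (a) of Lemma 4.5 would give $T_{j+1}\preceq v_{j+M+1}\preceq T_j$, contrary to (28).

Thus every large $k$ has a latest earlier step $j(k)\ge k-M$ with the same label, and $v_k\simeq T_{j(k)}$.

We cannot have $j(k+1)=j(k)$, since this would imply $i_{k+1}=i_k$ and hence $j(k+1)=k$. If $j(k+1)<j(k)$, then (28) gives $\tau v_k\preceq\tau v_{k+1}\preceq v_k$, which is impossible for large $k$. Therefore $j(k+1)>j(k)$, and (28) gives $\tau v_k\preceq v_{k+1}$.

This says that $\gamma_{k+1}\le C\gamma_k^\tau$. Lemma 4.1 completes the proof. □

**Corollary 4.1.** Let $f$ be strongly convex, with $L$-Lipschitz gradient and locally $\nu$-Hölder Hessian. Take $M=n$ and $\Lambda>L$. Let $\tau>1$ satisfy

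$$\tau^n<(1+\sqrt{1+4\nu})/2\ \ \text{in Version S},\qquad\tau^n<1+\nu\ \ \text{in Version E}.$$

Then $\chi$ can be chosen, depending only on $\tau,n,\nu$, so that from every starting point Algorithm Q either stops at the minimizer or converges to it with Q-order at least $\tau$.

**Proof.** The inequalities say that the intervals for $\chi$ in Theorem 4.2 are nonempty. Any such $\chi$ satisfies (6), because $X\le X^2-X+1$. Convergence follows from (4) and strong convexity. □

For $\nu=1$, the two thresholds are $\phi^{1/n}$ and $2^{1/n}$. When $n=1$, these are the orders of the secant method and of Newton's method.

## 5. Limits on the Convergence Rate

A *deterministic backtracking gradient method* is a method of the following kind. At a point $x_k$ with $g_k\ne0$, it examines finitely many trial points $x_k-ag_k$, $a>0$, one after another, and accepts the last as $x_{k+1}$. It obeys three conditions.

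(i) Each decision is a function of the points examined so far and of the values of $f$, $g$, and $\nabla^2f$ there.

(ii) $f_{k+1}\le f_k$.

(iii) For a fixed $\sigma\in(0,1/2)$, no trial satisfying $f(x_k-ag_k)\le f_k-\sigma a\gamma_k^2$ is rejected.

This class contains rule (3) with every deterministic estimate $L_k$ built from such data. In particular, it contains both versions of Algorithm Q. It does not contain exact line minimization.

Fix such a method. In this section, put

$$A=\mathrm{diag}(1,\dots,n),\qquad\varepsilon=(1-2\sigma)/16,\qquad K=8n/(1-2\sigma).$$

Call $F\in C^2(R^n)$ *admissible* if $\|\nabla^2F-A\|\le\varepsilon$ everywhere. The eigenvalues of its Hessian then lie in $[1/2,2n]$.

**Lemma 5.1.** Run the method on an admissible $F$ with minimizer $z$. Then $\|x_l-z\|\le K\|x_k-z\|$ for $l\ge k$. Moreover, a trial point $u$ of iteration $k$ is accepted whenever $\|u-z\|\le\|x_k-z\|/K$.

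**Proof.** The first assertion follows from (ii) and the bounds

$$\|x-z\|^2/4\le F(x)-F(z)\le n\|x-z\|^2.$$

For the second, write $u=x_k-ag_k$. Since $\gamma_k\ge\|x_k-z\|/2$, we have $a\le4$ and $\|\nabla F(u)\|\le4n\gamma_k/K$. The trapezoidal formula for a difference of function values is exact for quadratics, so

$$\begin{aligned}F(x_k)-F(u)&\ge\tfrac12(g_k+\nabla F(u))^T(x_k-u)-\varepsilon\|x_k-u\|^2\\&\ge a\gamma_k^2\,(1/2-2n/K-4\varepsilon)=\sigma a\gamma_k^2.\end{aligned}$$

Now apply (iii). □

**Theorem 5.1.** Fix a deterministic backtracking gradient method and a point $x_1\in R^n$.

(a) For each $\nu\in(0,1]$, there is an admissible $f$ with $\nu$-Hölder Hessian and minimizer $x^*$ such that

$$\|x_k-x^*\|\ge\exp[-C(1+\nu)^{k/n}]\quad\text{for all }k.$$

(b) If $n\ge2$, there is an admissible $f$ on which the method does not stop and

$$\limsup_{k\to\infty}\|x_{k+n-1}-x^*\|/\|x_k-x^*\|>0.$$

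In particular, the iterates do not converge Q-superlinearly.

**Proof.** We use a resisting oracle, in the manner of Ref. 19. The minimizer is moved slightly whenever the method makes a large jump toward it. For part (b), set $\nu=0$ in what follows.

*Construction.* Choose a smooth function $\varphi$, compactly supported in the open unit ball and equal to one on the ball of radius $1/2$. Let $c_j=c2^{-j}$, where $0<c\le1/(4K)$ will be fixed below. Start from

$$F_0(x)=\tfrac12(x-z_0)^TA(x-z_0),\qquad\|x_1-z_0\|=1,\qquad k_0=1-n.$$

Given $F_{j-1}$ with minimizer $z_{j-1}$, run the method on it. Let $k_j$ be the first $k\ge k_{j-1}+n$ such that

$$\|x_{k+1}-z_{j-1}\|\le c_j\|x_k-z_{j-1}\|/K^2. \tag{29}$$

If there is none, put $k_j=\infty$ and $f=F_{j-1}$, and end the construction.

Otherwise, let $\rho_j=\|x_{k_j}-z_{j-1}\|/K^2$. Choose $b_j$ of norm $c_j\rho_j^{1+\nu}$, with coordinates of equal modulus. Choose their signs so that every coordinate of $x_{k_j+1}-z_{j-1}-b_j$ has modulus at least $\|b_j\|/\sqrt n$. Define

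$$w_j(x)=-\varphi\big((x-z_{j-1})/\rho_j\big)\,b_j^TA(x-z_{j-1}),$$

$$F_j=F_{j-1}+w_j,\qquad z_j=z_{j-1}+b_j.$$

*Induction.* We maintain two properties: $0<\rho_j\le1$, and $F_{j-1}$ has Hessian $A$ on the ball $B(z_{j-1},\rho_j)$. For $j=1$, they follow from Lemma 5.1 and the minimality of $k_1$.

Differentiation gives $\|\nabla^2w_j\|\le Cc_j\rho_j^\nu$ and $\|\nabla^3w_j\|\le Cc_j\rho_j^{\nu-1}$, where $C$ depends only on $n$ and $\varphi$. Hence the $C^2$ norm of $w_j$ is $O(c_j)$. For $\nu>0$, so is the $\nu$-Hölder seminorm of $\nabla^2w_j$. Fix $c$ so small that these bounds make every $F_j$ admissible.

On $B(z_{j-1},\rho_j/2)$, which contains $B(z_j,\rho_j/4)$, the function $F_j$ is quadratic with Hessian $A$ and minimizer $z_j$.

By Lemma 5.1, every point examined before $x_{k_j+1}$ in the run on $F_{j-1}$ is at distance at least $\rho_j$ from $z_{j-1}$. The function $w_j$ vanishes near these points. The run on $F_j$ is therefore the same until the trial point $x_{k_j+1}$ is examined. This point is again accepted, by Lemma 5.1, because

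$$\|x_{k_j+1}-z_j\|\le2c_j\rho_j\le\rho_j/(4K),\qquad\|x_{k_j}-z_j\|\ge\rho_j. \tag{30}$$

All later iterates for $F_j$ lie in $B(z_j,\rho_j/4)$. Thus $\rho_{j+1}\le\rho_j/4$, and these iterates satisfy

$$x_{l+1}-z_j=(I-\alpha_lA)(x_l-z_j).$$

For any $\alpha$, at most one $i\in\{1,\dots,n\}$ has $|1-\alpha i|<1/(2n)$. Indeed, two such indices $i\ne h$ would give

$$|h-i|=|h(1-\alpha i)-i(1-\alpha h)|<1.$$

During $n-1$ steps, some coordinate is therefore never multiplied by a factor of modulus below $1/(2n)$. With $c'=n^{-1/2}(2n)^{1-n}$, we obtain

$$\|x_{k_j+h}-z_j\|\ge c'c_j\rho_j^{1+\nu},\qquad1\le h\le n. \tag{31}$$

By (31) and the minimality of $k_{j+1}$, the method does not stop at any index $k\le k_{j+1}$. Hence $\rho_{j+1}>0$ whenever it is defined, and the induction is complete.

*The limit function.* Let $f=F_0+\sum_jw_j$. It is admissible and, for $\nu>0$, has a $\nu$-Hölder Hessian. All $w_l$ with $l>j$ vanish near the points examined before $x_{k_{j+1}+1}$. So the runs on $f$ and on $F_j$ have the same iterates and gradients for $k\le k_{j+1}$.

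For $k_j<k\le k_{j+1}$, put $\Delta_k=\|x_k-z_j\|$. Admissibility of $F_j$ and $f$ gives

$$\Delta_k\asymp\gamma_k\asymp\|x_k-x^*\|.$$

*Part (a).* Put $V_k=\max\{0,-\log\Delta_k\}$ and $q=(1+\nu)^{1/n}$. Since $j\le k_j$ for $j\ge1$, (31) gives

$$V_{k_j+h}\le q^nV_{k_j}+Ck_j,\qquad1\le h\le n. \tag{32}$$

For $k_j+n\le k<k_{j+1}$, the failure of the test (29) at stage $j+1$ gives $V_{k+1}\le V_k+Ck$.

Starting at $k=1$, advance by $n$ at each index $k_j$, and by one otherwise. An advance from $k$ increases $q^{-k}V_k$ by at most $Ckq^{-k}$, and these numbers are summable. Hence $V_k\le Cq^k$ at the visited indices. By (32), the same holds at the others. This proves (a).

*Part (b).* If the construction ends, then $\Delta_{k+1}/\Delta_k$ is eventually bounded below by a positive constant, which suffices. Otherwise, (30) and (31) with $\nu=0$ give $\Delta_{k_j+n}/\Delta_{k_j+1}\ge c'/2$ for all $j\ge1$. □

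**Corollary 5.1.** Fix $\nu\in(0,1]$. Consider the functions on $R^n$ whose Hessians are $\nu$-Hölder and have eigenvalues in $[1/2,2n]$. The supremum of the Q-orders that a deterministic backtracking gradient method can guarantee on this class is $(1+\nu)^{1/n}$. The supremum of the R-orders is the same.

**Proof.** Combine Corollary 4.1 for Version E with Theorem 5.1(a). □

## 6. Conclusions

With a suitable estimate $L_k$, steepest descent under the modified Armijo rule keeps its global convergence and converges superlinearly at nondegenerate minimizers, provided that the memory and safeguard satisfy (P). Under the smoothness assumed in Ref. 1, the rate is R-superlinear, and for $n\ge2$ no deterministic backtracking rule can always make it Q-superlinear. With a Hölder Hessian, it is Q-superlinear.

When Hessians may be used to choose the stepsize, the optimal order is $(1+\nu)^{1/n}$. With function values and gradients only, the optimal order lies between $[(1+\sqrt{1+4\nu})/2]^{1/n}$ and $(1+\nu)^{1/n}$. Its exact value remains open.

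These results are asymptotic and assume exact arithmetic. The constants depend on the gaps between Hessian eigenvalues, and the required memory is generally $n$. We have made no numerical experiments and claim no practical advantage over quasi-Newton methods.
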